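\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bk}{{\bf k}}
\newcommand{\be}{{\bf e}}
\newcommand{\bfm}{{\bf m}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{Periodic Orthogonal Coordinates on All Bravais Lattices and the Cost of Removing the Angle Correction from Yee's Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yee's scheme can be combined with the fast Fourier transformation on all 14 Bravais lattices if the lattice angles are first rounded to fit a rectangular grid. The rounding changes the crystal and in general causes an error of first order. We show that for isotropic crystals it can be undone exactly, with the same discrete curl and with diagonal material matrices, and we determine the price. The main step is geometric: every flat torus, in every dimension, carries smooth orthogonal curvilinear coordinates whose coordinate lines all close. If the rounding has a sufficiently small shear $\sigma$, these coordinates replace it by a diagonal permeability of contrast $\kappa\le 1+O(\sqrt\sigma)$. For wave vectors outside the reciprocal lattice the null space free method still applies, and for smooth permittivity the eigenvalues converge with second order. Conversely, any positive diagonal material matrices that do not depend on the wave vector satisfy $\gamma^2(\kappa+1)^2/(4\kappa)\ge(1+\sigma)/(1-\sigma)$, where $\gamma$ is the ratio of the largest to the smallest long-wave speed. Hence the square root is optimal. When only one angle is sheared, the resulting lower bound on $\kappa$ for orthogonal coordinates is sharp.
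\end{abstract}

\section{Introduction}\label{section1}

\subsection{Photonic Crystals and the Angle Correction}

The band structure of a three-dimensional photonic crystal is found by solving a Maxwell eigenvalue problem for many wave vectors. Yee's scheme \cite{yee} suits this task for two reasons. Its material matrices are diagonal, and its curl has a singular value decomposition (SVD) that can be applied by the fast Fourier transformation (FFT). Together they give the null space free method of \cite{hhlw}.

Huang, Li, Li, Lin, Lin, and Tian \cite{source} extended this method to all 14 Bravais lattices; see also \cite{companion}. Their lattice vectors must end at nodes of a rectangular grid, so they correct the angles between these vectors and compute the bands of a slightly different crystal. Among their future works they ask for a way to avoid this perturbation. Rotating the grid cannot remove it in general. The Gram matrices of lattices contained in rectangular grids form countably many three-parameter families, while a triclinic lattice has six parameters.

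We ask how far the error can be removed while the discrete curl of \cite{source} and the diagonal form of the material matrices are both kept.

\subsection{Governing Equations}

Let $A=[{\bf a}_1\ {\bf a}_2\ {\bf a}_3]$ be a lattice basis. Let $\varepsilon$ be a scalar periodic permittivity, bounded above and below by positive constants, and set the physical permeability to $1$. We seek the positive eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of
\begin{align}\label{eq:maxwell}
\nabla\times\nabla\times E=\lambda\varepsilon E,\qquad
E({\bf x}+{\bf a}_\ell)=e^{\imath2\pi\bk\cdot{\bf a}_\ell}E({\bf x}),\quad \ell=1,2,3 .
\end{align}
A change of coordinates preserves the curl and changes only the material tensors \cite{wardpendry}. These are diagonal exactly when the coordinates are orthogonal. We therefore look for orthogonal \emph{curvilinear} coordinates that fit an oblique lattice.

\subsection{Numerical Methods and Orthogonal Coordinates}

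Several methods treat an oblique lattice without rounding. Oblique coordinates can be used with finite differences \cite{holland} or plane waves \cite{mpb}, and they bring in a full metric tensor. Jin, Xia, and Xu \cite{jxx} replace each partial difference in the curl by a combination of differences along the three lattice vectors. Discrete exterior calculus \cite{chenchew} works on simplicial meshes. Each of these changes either Yee's curl or the diagonal form of the material matrices.

Orthogonal coordinates are a classical subject \cite{darboux}. DeTurck and Yang \cite{dy} proved that they exist locally on every Riemannian three-manifold. For Euclidean space, large families come from integrable systems \cite{krichever,mt,zakharov}, and Ganzha \cite{ganzha} showed that in three dimensions iterated Ribaucour transformations produce every finite jet at a point. These results do not prescribe periods. To our knowledge it was not known whether a general flat three-torus has orthogonal coordinates with closed coordinate lines. In dimension $d$ there are $d(d-1)/2$ equations for $d$ functions, so the system is underdetermined in the plane, determined for $d=3$, and overdetermined for $d\ge4$. Linearization does not solve it, because $\partial_i\phi_j+\partial_j\phi_i$ has mean zero for periodic $\phi$ and cannot cancel a constant shear.

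We prove the following. The shear $\sigma$ of a rounding and the contrast $\kappa$ of a permeability are defined in section \ref{section2}.
\begin{enumerate}
\item Every rounding of sufficiently small shear is undone exactly by smooth periodic orthogonal coordinates. This covers every lattice in every dimension, and in dimension three $\kappa\le1+O(\sqrt\sigma)$ (Theorem \ref{thm:main}).
\item Such coordinates always have $\kappa\ge\kappa_*(\sigma)=1+\sqrt{8\sigma}+O(\sigma)$. So does every choice of positive diagonal material matrices, independent of $\bk$, that reproduces the vacuum light cone. If the permeability matrix is kept equal to the identity, some long-wave speed is wrong by at least $\sigma/3$ (Theorem \ref{thm:lower}). The value $\kappa_*(\sigma)$ is sharp when only one angle is sheared (Theorem \ref{thm:sharp}).
\item For $\bk$ outside the reciprocal lattice, the FFT based solver of \cite{source} carries over with one additional well-conditioned solve. For smooth $\varepsilon$ the eigenvalues converge with second order (Theorems \ref{thm:solver} and \ref{thm:conv}).
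\end{enumerate}

The transformations of Combescure and Ribaucour that we use are classical, and producing a mean strain from the square of an oscillation goes back to Nash \cite{nash}. The new step is to close up the coordinates exactly, by a stack of three layers whose total effect is a prescribed translation. The lower bound combines the arithmetic and harmonic mean bounds for composites \cite{milton} with Kantorovich's inequality.

\subsection{Notations and Organization}

We write $\imath=\sqrt{-1}$, and $\top$ and $\ast$ for the transpose and the conjugate transpose. The vectors $e_i$ form the standard basis, $\av{\cdot}$ is the mean over a period cell or a periodic grid, and $\cond$ is the spectral condition number. Inequalities between symmetric matrices refer to quadratic forms. Smooth means $C^\infty$.

Section \ref{section2} gives the background. We construct the coordinates in section \ref{section3} and prove the lower bound in section \ref{section4}. Section \ref{section5} treats the solver and its convergence, section \ref{section6} gives two examples, and section \ref{section7} concludes.

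\section{Background}\label{section2}

\subsection{Rounded Lattices}

Let $A$ be a lattice basis of $\R^d$ and let $\Delta=\mbox{diag}(\delta_1,\dots,\delta_d)$ be positive. A \emph{rounding} of $A$ is an invertible matrix $\hat A$ with columns in $\Delta\Z^d$ such that $F=A\hat A^{-1}$ has positive determinant. Its \emph{shear} is
\begin{align}\label{eq:shear}
\sigma=\max_{i\ne j}\frac{|G_{ij}|}{\sqrt{G_{ii}G_{jj}}},\qquad G=F^\top F .
\end{align}
This is the largest cosine between two grid axes after the grid is mapped linearly onto the true crystal. The angle correction of \cite{source} is a rounding with $F=I+O(\max\delta_i)$, and so is entrywise rounding to a fine grid. Thus every lattice has roundings of arbitrarily small shear.

\subsection{Orthogonal Nets}

An \emph{orthogonal net} is a smooth map $\Phi:\R^d\to\R^d$ with
\[
\partial_i\Phi=H_iN_i,\qquad H_i>0,\qquad N_1,\dots,N_d\ \mbox{orthonormal}.
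\]
We call $H_i$ its Lam\'e coefficients and $(N_i)$ its frame, and we write $J$ for its Jacobian matrix. It is a net \emph{from $\hat A$ to $A$} if
\[
\Phi(u+\hat Am)=\Phi(u)+Am\qquad\mbox{for all }m\in\Z^d .
\]
Then $\Phi(u)-Fu$ is bounded. Hence $\Phi$ is a proper local diffeomorphism, and therefore a diffeomorphism of $\R^d$. It identifies the flat torus $\R^d/A\Z^d$ with $\R^d/\hat A\Z^d$ carrying the metric $\sum H_i^2du_i^2$. All coordinate lines close, since $\hat A\Z^d$ has finite index in $\Delta\Z^d$.

For $d=3$ we define the permeability of the net and its \emph{contrast} by
\begin{align*}
\mu=\det J\,(J^\top J)^{-1}=\mbox{diag}(\mu_1,\mu_2,\mu_3),\quad
\mu_i=\frac{H_1H_2H_3}{H_i^2},\quad
\kappa(\Phi)=\max_i\frac{\max\mu_i}{\min\mu_i}.
\end{align*}
The field $\hat E=J^\top(E\circ\Phi)$ satisfies $\nabla\times\hat E=\det J\,J^{-1}(\nabla\times E)\circ\Phi$. A change of variables in the weak form shows that \eqref{eq:maxwell} is equivalent to
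\begin{align}\label{eq:pulled}
\nabla\times\mu^{-1}\nabla\times\hat E=\lambda\hat\varepsilon\hat E,\qquad \hat\varepsilon=(\varepsilon\circ\Phi)\,\mu,
\end{align}
on the rounded lattice, with wave vector $\hat\bk=F^\top\bk$. The equivalence is exact, also for discontinuous $\varepsilon$, and both tensors are diagonal.

\subsection{Yee's Scheme on the Rounded Lattice}

Take mesh sizes $h_\ell=\delta_\ell/r$ with an integer $r\ge1$. Put $h=\max h_\ell$, and let $n$ be the number of nodes per cell of $\hat A\Z^3$. Let $\mathcal G$ and $C$ be Yee's gradient and curl for the wave vector $\hat\bk$. For the rounding of \cite{source}, $C$ is the matrix derived there. We consider
\begin{align}\label{eq:gep}
C^\ast M^{-1}C\be=\lambda B\be,
\end{align}
where $B$ and $M=M_1\oplus M_2\oplus M_3$ are positive and diagonal, and we put $\kappa(M)=\max_\ell\cond(M_\ell)$. In \cite{source}, $M=I$. The \emph{scheme of a net} $\Phi$ is obtained by sampling $\hat\varepsilon$ at the edge centers to form $B$, and $\mu$ at the face centers to form $M$.

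Exactly $n$ frequencies $\bfm\in\hat\bk+\hat A^{-\top}\Z^3$ lie in the box $\prod_\ell[-1/(2h_\ell),1/(2h_\ell))$. The corresponding plane waves are an orthonormal basis on each staggered grid, for the inner product $(\cdot,\cdot)$ given by the mean. In these bases $\mathcal G$ and $C$ have the blocks
\begin{align}\label{eq:symbol}
\imath s(\bfm)\quad\mbox{and}\quad \imath s(\bfm)\times,\qquad
s_\ell(\bfm)=\frac{2\sin(\pi h_\ell m_\ell)}{h_\ell},\qquad |s(\bfm)|\ge4|\bfm| .
\end{align}

\section{Explicit construction of periodic orthogonal nets}\label{section3}

We state the result first and derive it in four parts.

\begin{theorem}[Periodic orthogonal nets]\label{thm:main}
For each $d\ge2$ there are constants $\sigma_d,c_d>0$ with the following property. If $\hat A$ is a rounding of $A$ with shear $\sigma\le\sigma_d$, then there is an orthogonal net $\Phi$ from $\hat A$ to $A$ with
\[
\|JF^{-1}-I\|\le c_d\sqrt\sigma\qquad\mbox{everywhere}.
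\]
For $d=3$ it satisfies $\kappa(\Phi)\le1+O(\sqrt\sigma)$, with an absolute constant. In particular, every flat torus is isometric to a torus $\R^d/\Gamma$, where $\Gamma$ has finite index in $\Z^d$, with a smooth diagonal metric.
\end{theorem}

\medskip
\noindent{\bf Part I. Combescure fields.}
Let $\xi$ be an orthogonal net in $\R^d$ with frame $(N_i)$. A smooth map $p:\R^d\to\R^d$ is a \emph{Combescure field} of $\xi$ if $\partial_ip$ is a scalar multiple of $N_i$ for every $i$. These fields form a vector space that contains $\xi$ and the constants.

\begin{theorem}[Combescure fields]\label{thm:comb}
{\rm(a)} If $p$ and $\tilde p$ are Combescure fields, then the form $p\cdot d\tilde p$ is closed.

{\rm(b)} Suppose that $\partial_iN_i=0$ whenever $u_i$ lies in an open set $Z\subset\R$. Then $\alpha(u_i)N_i$ is a Combescure field for every smooth $\alpha$ supported in $Z$.
\end{theorem}

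\begin{proof}
For $i\ne j$,
\[
\partial_j(p\cdot\partial_i\tilde p)-\partial_i(p\cdot\partial_j\tilde p)
=\partial_jp\cdot\partial_i\tilde p-\partial_ip\cdot\partial_j\tilde p=0,
\]
because $N_i\perp N_j$. This proves (a).

For distinct $i,j,k$, differentiating the orthogonality relations shows that any two of
\[
\partial_i\partial_j\xi\cdot\partial_k\xi,\qquad\partial_j\partial_k\xi\cdot\partial_i\xi,\qquad\partial_k\partial_i\xi\cdot\partial_j\xi
\]
have sum zero. So all three vanish, which is Dupin's theorem. Thus $\partial_jN_i$ is orthogonal to $N_k$ for $k\ne i,j$. It is also orthogonal to the unit vector $N_i$, so it is a multiple of $N_j$. Finally, $\partial_i(\alpha N_i)=\alpha'N_i$ by hypothesis. This proves (b).
\end{proof}

\medskip
\noindent{\bf Part II. One layer.}
We next join two nets $\xi$ and $\xi+p$, placed in parallel hyperplanes, by a net in one more dimension. The formula is a Ribaucour transformation \cite{darboux,ganzha}, combined with a Combescure transformation so that it stays regular where $b=0$. We verify it directly.

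\begin{theorem}[Layer formula]\label{thm:layer}
Let $p$ be a Combescure field of $\xi$ with $\partial_ip=\rho_iN_i$, and let $R$ satisfy $dR=p\cdot d\xi$. Let $q(z)$ be a smooth function and $b=q'$. Put
\[
D=1+b^2|p|^2,\qquad V=\frac{R+|p|^2q}{D},\qquad W=\frac{q-b^2R}{D},
\]
and
\begin{align}\label{eq:layer}
\Psi(u,z)=\big(\xi+2Wp,\ z-2bV\big)\in\R^d\times\R .
\end{align}
Let $S=I-2ww^\top/D$ be the reflection along $w=(bp,1)$. Then
\begin{align}\label{eq:frame}
\partial_i\Psi=(H_i+2\rho_iW)\,S(N_i,0),\qquad
\partial_z\Psi=(1-2b'V)\,S(0,-1).
\end{align}
In particular, the $d+1$ partial derivatives of $\Psi$ are mutually orthogonal.
\end{theorem}

\begin{proof}
The definitions give
\begin{align}\label{eq:VW}
W+b^2V=q,\qquad V-|p|^2W=R .
\end{align}
Write $\tilde H_i=H_i+2\rho_iW$. Differentiating \eqref{eq:VW} in $u_i$ gives
\[
\partial_iW=-b^2\partial_iV,\qquad \partial_iV-|p|^2\partial_iW=(p\cdot N_i)\tilde H_i .
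\]
Hence $\partial_iV=(p\cdot N_i)\tilde H_i/D$, and
\[
\partial_i\Psi=\tilde H_i(N_i,0)-2b\,(\partial_iV)\,w=\tilde H_i\,S(N_i,0).
\]
Next write $\tilde H=1-2b'V$. Differentiating \eqref{eq:VW} in $z$ gives
\[
\partial_zW+b^2\partial_zV=b\tilde H,\qquad \partial_zV=|p|^2\partial_zW .
\]
Hence $\partial_zW=b\tilde H/D$, and
\[
\partial_z\Psi=\tilde H\Big(\frac{2bp}{D},\,1-\frac{2b^2|p|^2}{D}\Big)=\tilde H\Big(\frac{2w}{D}-(0,1)\Big)=\tilde H\,S(0,-1).
\]
Since $|w|^2=D$, the matrix $S$ is orthogonal.
\end{proof}

Let $q$ rise from $0$ to $\frac12$ within a bounded interval. Then $\Psi=(\xi,z)$ below that interval and $\Psi=(\xi+p,z)$ above it. The layer has the same horizontal periods as $\xi$ if $p$ and $R$ are periodic. A nonzero constant $p$ fails this test, because then $R=p\cdot\xi+\mbox{const}$. So one such layer does not give a translation.

\medskip
\noindent{\bf Part III. Three layers give a translation.}
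From now on, periodic means $\Z^d$-periodic. The period of a closed periodic form $\sum\omega_i\,du_i$ along $e_i$ can be computed on any line parallel to $e_i$, and it equals $\av{\omega_i}$.

\begin{theorem}[Closing condition]\label{thm:close}
Let $\xi$ be an orthogonal net from $I$ to an invertible matrix $U$. Let $p_1,p_2$ be periodic Combescure fields, and put $p_0=p_3=0$. There are unique vectors $t_0=0,t_1,t_2,t_3$ such that, with $\xi_j=\xi+p_j+t_j$, each form
\[
(\xi_j-\xi_{j-1})\cdot d\xi_{j-1},\qquad j=1,2,3,
\]
has a periodic primitive $R_j$. Moreover, $\xi_3=\xi+t_3$ and
\begin{align}\label{eq:area}
(U^\top t_3)_i=\av{p_1\cdot\partial_ip_2},\qquad i=1,\dots,d .
\end{align}
\end{theorem}

\begin{proof}
The forms are periodic, and they are closed by Theorem \ref{thm:comb}. Since $\av{\partial_i\xi_{j-1}}=Ue_i$, their periods vanish exactly when
\begin{align}\label{eq:tj}
\big(U^\top(t_j-t_{j-1})\big)_i=-\av{(p_j-p_{j-1})\cdot\partial_i(\xi+p_{j-1})}.
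\end{align}
This determines the $t_j$. Now sum over $j$. The terms containing $\partial_i\xi$ telescope to zero, and $\av{p_{j-1}\cdot\partial_ip_{j-1}}=0$. What remains is $-\av{p_2\cdot\partial_ip_1}$, and integration by parts gives \eqref{eq:area}.
\end{proof}

\medskip
\noindent{\bf Part IV. Induction on the dimension.}
To use \eqref{eq:area} we need enough periodic Combescure fields. We obtain them by keeping, for each coordinate, a zone in which its coordinate lines are straight. Put $Z_d=(0,4^{-d})+\Z$. Below, $O(\cdot)$ for a function refers to every $C^\nu$ norm, with constants depending only on $d$ and $\nu$.

\begin{theorem}[Nets with straight zones]\label{thm:ind}
For each $d\ge1$ there is $\eta_d>0$ such that the following holds for $0<\eta\le\eta_d$. If $U$ is upper triangular and $\|U-I\|\le\eta$, then there is an orthogonal net $\xi$ from $I$ to $U$ such that
\begin{itemize}
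\item[\rm(a)] $\xi(u)-Uu=O(\sqrt\eta)$;
\item[\rm(b)] $\partial_iN_j=0$ for all $j$ whenever $u_i\in Z_d$.
\end{itemize}
\end{theorem}

\begin{proof}
For $d=1$ take $\xi(u)=Uu$. Assume the statement in dimension $d$, and consider
\[
U^+=\begin{bmatrix}U&t\\0&l\end{bmatrix},\qquad\|U^+-I\|\le\eta .
\]
Let $\xi$ be the net for $U$. For small $\eta$, (a) gives $H_i=1+O(\sqrt\eta)$ and $N_i=O(1)$.

Fix smooth $1$-periodic functions $\alpha,\beta$, supported in $Z_d\setminus\overline{Z_{d+1}}$, with $\int_0^1\alpha\beta'=1$. For example, take $\beta\ne0$ and let $\alpha$ be a multiple of $\beta'$. Put $g=U^\top t=O(\eta)$ and
\[
p_1=\sqrt\eta\sum_{i=1}^d\alpha(u_i)N_i,\qquad
p_2=\frac1{\sqrt\eta}\sum_{i=1}^d g_i\,\beta(u_i)N_i .
\]
By (b) and Theorem \ref{thm:comb}, these are periodic Combescure fields, and both are $O(\sqrt\eta)$. We compute the period of $p_1\cdot dp_2$ on the $i$-th coordinate axis. Only the $i$-th terms survive there, so
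\[
\av{p_1\cdot\partial_ip_2}=g_i\int_0^1\alpha\beta'=g_i .
\]
Theorem \ref{thm:close} therefore gives $t_3=t$. By \eqref{eq:tj}, all $t_j$ are $O(\sqrt\eta)$. So for small $\eta$ each $\xi_j$ is an orthogonal net with frame $(N_i)$. Normalizing $R_j$ to have mean zero, we also have $R_j=O(\sqrt\eta)$.

For $j=1,2,3$ fix a smooth function $\chi_j$ on $[j/4,(j+1)/4]$ that equals $0$ near the left end and $\frac12$ near the right end. Write $z=lu_{d+1}$, and define $\xi^+$ as follows.
\begin{itemize}
\item For $0\le u_{d+1}\le\frac14$, put $\xi^+=(\xi,z)$.
\item For $j/4\le u_{d+1}\le(j+1)/4$, use \eqref{eq:layer} with the net $\xi_{j-1}$, the field $p=\xi_j-\xi_{j-1}$, the primitive $R_j$, and $q(z)=\chi_j(z/l)$.
\end{itemize}
The $j$-th layer equals $(\xi_{j-1},z)$ near its bottom and $(\xi_j,z)$ near its top, so the pieces join smoothly. Near $u_{d+1}=1$ we have $\xi^+=(\xi+t,z)$. Hence $\xi^+$ extends smoothly to $\R^{d+1}$ with last period $(t,l)$. Its first $d$ periods are those of $\xi$, because $p$ and $R_j$ are periodic.

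The bounds on $p$ and $R_j$ give $V=O(\sqrt\eta)$ and $W=O(1)$, so (a) holds for $\xi^+$. The scalar factors in \eqref{eq:frame} are $1+O(\sqrt\eta)$, hence positive for small $\eta$. Thus $\xi^+$ is an orthogonal net from $I$ to $U^+$.

It remains to check (b). If $u_{d+1}\in Z_{d+1}$, we are in the product piece, where the frame does not depend on $u_{d+1}$. If $i\le d$ and $u_i\in Z_{d+1}$, then all $\partial_iN_j$ vanish and $\alpha'(u_i)=\beta'(u_i)=0$. Hence $\partial_ip_1=\partial_ip_2=0$. By \eqref{eq:frame}, the new frame depends only on $(N_j)$, $p$, and $b$, so its $u_i$-derivative vanishes.
\end{proof}

\medskip
\noindent{\em Proof of Theorem \ref{thm:main}.}
If $\sigma=0$, take $\Phi(u)=Fu$. Otherwise put $f_i=\delta_iFe_i$. Choose $\tau>0$ so small that the integers $n_i'=\lceil|f_i|/\tau\rceil$ satisfy $1-\sigma\le|f_i|/(n_i'\tau)\le1$. The matrix with columns $f_i/(n_i'\tau)$ has Gram matrix $I+O(\sigma)$. It therefore equals $\Omega U$, with $\Omega$ orthogonal and $U=I+O(\sigma)$ upper triangular.

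Let $\xi$ be the net of Theorem \ref{thm:ind} for $U$, with $\eta$ a constant multiple of $\sigma$. Put
\[
\Phi(u)=\tau\,\Omega\,\xi(Lu),\qquad L=\mbox{diag}(n_i'/\delta_i).
\]
This is an orthogonal net, and $\Phi(u+\delta_ie_i)=\Phi(u)+f_i$. So $\Phi(u)-Fu$ is periodic under $\Delta\Z^d$, which contains $\hat A\Z^d$. Since $F=\tau\Omega UL$,
\[
JF^{-1}=\Omega\,(\nabla\xi)\,U^{-1}\Omega^\top=I+O(\sqrt\sigma)
\]
pointwise. It follows that $H_i=|Fe_i|(1+O(\sqrt\sigma))$, which gives the bound on $\kappa(\Phi)$. For the last assertion, round $A$ to a fine grid and rescale the coordinates by $\Delta$. \qquad$\square$

\section{Lower bound for diagonal material matrices}\label{section4}

In this section $B$ and $M$ are arbitrary positive diagonal matrices that do not depend on $\bk$. They need not come from a net.

\subsection{The long-wave limit}

Let $C_0$ be the curl for $\bk=0$. Define real positive definite $3\times3$ matrices by
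\begin{align}\label{eq:eff}
\begin{split}
y^\ast\varepsilon_{\rm e}y&=\min\{(B\be,\be):C_0\be=0,\ \av{\be}=y\},\\
y^\ast\mu_{\rm e}y&=\min\{(M{\bf f},{\bf f}):C_0^\ast{\bf f}=0,\ \av{{\bf f}}=y\}.
\end{split}
\end{align}
In physical coordinates they become $\tilde\varepsilon=F\varepsilon_{\rm e}F^\top/\det F$ and $\tilde\mu=F\mu_{\rm e}F^\top/\det F$. Let $\lambda_{j,h}(\bk)$ be the $j$-th positive eigenvalue of \eqref{eq:gep}.

\begin{theorem}[Long-wave speeds]\label{thm:speeds}
For every unit vector $\bk$ the limits
\[
v_j(\bk)=\lim_{t\downarrow0}\frac{\sqrt{\lambda_{j,h}(t\bk)}}{2\pi t},\qquad j=1,2,
\]
exist. Their squares are the minimum and the maximum of
\begin{align}\label{eq:rayleigh}
\frac{(\bk\times y)^\top\tilde\varepsilon^{-1}(\bk\times y)}{y^\top\tilde\mu\,y}
\qquad\mbox{over }y\ne0\mbox{ with }\bk^\top\tilde\mu\,y=0 .
\end{align}
\end{theorem}

\begin{proof}
Remove the Bloch factor from each unknown. This diagonal unitary change commutes with $B$ and $M$. It turns the curl into a smooth family $C_t$ on periodic grid fields, with blocks $\imath s(\bfm+t\hat\bk)\times$, where $\bfm$ runs over the frequencies for $\bk=0$. The rank is $2n-2$ at $t=0$ and $2n$ for small $t>0$.

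The numbers $\sqrt{\lambda_{j,h}}$ are the positive singular values of $M^{-1/2}C_tB^{-1/2}$. Apply first order perturbation theory \cite[Chap.~II]{kato} to the Hermitian matrix with this matrix and its adjoint as off-diagonal blocks. It shows that the slopes of the singular values vanishing at $t=0$ are the singular values of the form $(C_0'\be,{\bf f})$ on $\ker C_0\times\ker C_0^\ast$, for the norms given by $B$ and $M$.

For $\bfm\ne0$ both kernels of the block are spanned by the real vector $s=s(\bfm)$. The block contributes nothing, because $(s'\times s)\cdot s=0$. The block $\bfm=0$ gives
\[
(C_0'\be,{\bf f})=2\pi\imath\,(\hat\bk\times\av{\be})\cdot\overline{\av{{\bf f}}}.
\]
This depends only on the means, whose quotient norms are \eqref{eq:eff}. Write the means as $F^\top x$ and $F^\top y$, and use
\[
(F^\top\bk\times F^\top x)\cdot F^\top y=\det F\,(\bk\times x)\cdot y.
\]
We find that $v_1,v_2$ are the two positive singular values of $(\bk\times x)\cdot y$ for the norms given by $\tilde\varepsilon$ and $\tilde\mu$. Maximizing over $x$ gives the quotient in \eqref{eq:rayleigh}, whose null direction is $y=\bk$.
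\end{proof}

\subsection{The contrast of the permeability}

Put
\[
\gamma=\frac{\max_{|\bk|=1}v_2(\bk)}{\min_{|\bk|=1}v_1(\bk)},\qquad
\kappa_*(\sigma)=\frac{\sqrt{1+\sigma}+\sqrt{2\sigma}}{\sqrt{1+\sigma}-\sqrt{2\sigma}}=1+\sqrt{8\sigma}+O(\sigma).
\]
In vacuum the exact speeds are $1$. For a scheme that represents vacuum, $\gamma-1$ therefore measures an error that persists at arbitrarily long wavelengths.

\begin{theorem}[Cost of removing the shear]\label{thm:lower}
Let $d=3$, and let $\hat A$ be any rounding of $A$, with shear $\sigma$.

{\rm(a)} For all positive diagonal $B$ and $M$ independent of $\bk$, the contrast $\kappa=\kappa(M)$ satisfies
\begin{align}\label{eq:tradeoff}
\gamma^2\,\frac{(\kappa+1)^2}{4\kappa}\ \ge\ \frac{1+\sigma}{1-\sigma}.
\end{align}
In particular, $\gamma=1$ forces $\kappa\ge\kappa_*(\sigma)$. If $M=I$, then $|v_j(\bk)-1|\ge\sigma/3$ for some $j$ and $\bk$.

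{\rm(b)} Every orthogonal net from $\hat A$ to $A$ has $\kappa(\Phi)\ge\kappa_*(\sigma)$.
\end{theorem}

\begin{proof}
(a) Let $y_1,y_2,y_3$ be orthonormal eigenvectors of $\tilde\mu$, with eigenvalues $\tilde\mu_1\le\tilde\mu_2\le\tilde\mu_3$. The pairs $(\bk,y)=(y_3,y_1)$ and $(y_1,y_3)$ are both admissible in \eqref{eq:rayleigh}. They have the same numerator $y_2^\top\tilde\varepsilon^{-1}y_2$, so
\begin{align}\label{eq:gamma}
\tilde\mu_3/\tilde\mu_1\le\gamma^2 .
\end{align}
Constant fields are admissible in \eqref{eq:eff}, which bounds $\mu_{\rm e}$ from above. The Cauchy--Schwarz inequality in each component bounds it from below. Thus
\begin{align}\label{eq:wiener}
\Theta:=\mbox{diag}\big(\av{M_\ell^{-1}}^{-1}\big)\le\mu_{\rm e}\le\mbox{diag}\big(\av{M_\ell}\big)\le K\Theta,\qquad K=\frac{(\kappa+1)^2}{4\kappa},
\end{align}
where the last step is Kantorovich's inequality.

By the definition of $\tilde\mu$, we have $\tilde\mu_1G^{-1}\le\mu_{\rm e}/\det F\le\tilde\mu_3G^{-1}$. Together with \eqref{eq:gamma} and \eqref{eq:wiener}, this gives
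\[
\cond(\Theta^{1/2}G\Theta^{1/2})\le\Lambda:=\gamma^2K.
\]
A diagonal scaling does not change the cosines in \eqref{eq:shear}. Let $\ell_1,\ell_2$ be the eigenvalues of the $2\times2$ principal block of $\Theta^{1/2}G\Theta^{1/2}$ that realizes $\sigma$. The product of its diagonal entries is at most $(\ell_1+\ell_2)^2/4$. Hence
\[
1-\sigma^2\ge\frac{4\ell_1\ell_2}{(\ell_1+\ell_2)^2}\ge\frac{4\Lambda}{(\Lambda+1)^2}.
\]
So $\sigma\le(\Lambda-1)/(\Lambda+1)$, which is \eqref{eq:tradeoff}.

For $\gamma=1$, \eqref{eq:tradeoff} reads $(\kappa-1)^2/(\kappa+1)^2\ge2\sigma/(1+\sigma)$, that is, $\kappa\ge\kappa_*(\sigma)$. For $\kappa=1$ it gives $\gamma\ge1+\sigma$. Then some speed differs from $1$ by at least $\sigma/(2+\sigma)\ge\sigma/3$.

(b) Put $\mu_F=\det F\,G^{-1}$. Since $J-F$ is the gradient of a periodic map, the mean of each minor of $J$ is the corresponding minor of $F$. For $c\in\R^3$ let $X=J^\top c$ and $y=F^\top c$. Then $\mu X=(\adj J)c$ and $X^\top\mu X=|c|^2\det J$, so
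\begin{align}\label{eq:means}
\av X=y,\qquad\av{\mu X}=\mu_Fy,\qquad\av{X^\top\mu X}=y^\top\mu_Fy .
\end{align}
The Cauchy--Schwarz inequality gives $\av{\mu^{-1}}^{-1}\le\mu_F$. Expanding $\av{(X-y)^\top\mu(X-y)}\ge0$ gives $\mu_F\le\av\mu$. These are the bounds \eqref{eq:wiener} with $\mu_F$ in place of $\mu_{\rm e}$. Since $F\mu_FF^\top/\det F=I$, the rest of the proof of (a) applies with $\gamma=1$.
\end{proof}

\section{Singular Value Decomposition and the Fast Solver}\label{section5}

We now fix a net $\Phi$ from $\hat A$ to $A$, use its scheme, and refine by letting $r\to\infty$. Unless stated otherwise, $\bk\notin A^{-\top}\Z^3$.

\subsection{Null space free method}

By \eqref{eq:symbol}, $C$ has rank $2n$. In the notation of \cite{source}, its reduced SVD is $C=P_r\Sigma_rQ_r^\ast$; see also \cite{chhlw}. The net has changed only $B$ and $M$. So for the rounding of \cite{source}, the algorithms given there still apply $P_r$, $Q_r$, and their adjoints in $O(n\log n)$ operations.

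\begin{theorem}[Null space free form]\label{thm:solver}
The positive eigenvalues of \eqref{eq:gep} are the eigenvalues of
\[
S_rA_r{\bf y}=\lambda{\bf y},\qquad S_r=P_r^\ast M^{-1}P_r,\qquad A_r=\Sigma_rQ_r^\ast B^{-1}Q_r\Sigma_r .
\]
If $\|F-I\|\le\eta$ with $\eta$ small, and $\Phi$ is the net of Theorem \ref{thm:main}, then, uniformly in $h$ and $\bk$,
\[
\cond(S_r)\le1+O(\sqrt\eta),\qquad
\cond(Q_r^\ast B^{-1}Q_r)\le\big(1+O(\sqrt\eta)\big)\frac{\sup\varepsilon}{\inf\varepsilon}.
\]
\end{theorem}

\begin{proof}
We have $B^{-1}C^\ast M^{-1}C=XY$, where $X=B^{-1}Q_r\Sigma_r$ and $Y=S_r\Sigma_rQ_r^\ast$. The matrix $YX=S_rA_r$ is invertible and has the same nonzero eigenvalues as $XY$, with multiplicity. Under the additional hypotheses, $\sigma=O(\eta)$ and $J=I+O(\sqrt\eta)$, so $\mu=I+O(\sqrt\eta)$. The two bounds follow because $P_r$ and $Q_r$ have orthonormal columns.
\end{proof}

The matrix $A_r$ has the same form as in \cite{source}, and $S_rA_r$ is self-adjoint for the inner product defined by $A_r$. The only new linear system in an inverse Lanczos step is the one with $S_r$.

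\subsection{Second order convergence}

The proof below is the usual combination of consistency with discrete compactness in the sense of Kikuchi \cite{kikuchi}.

\begin{theorem}[Convergence]\label{thm:conv}
Let $\varepsilon$ be smooth and $\bk\notin A^{-\top}\Z^3$. For every $j$,
\[
|\lambda_{j,h}(\bk)-\lambda_j(\bk)|=O(h^2),
\]
where $\lambda_j$ is the eigenvalue of \eqref{eq:maxwell} on the true lattice. The constant depends on $\Phi$, $\varepsilon$, $\bk$, and $j$. For $\varepsilon=1$ we also have $\gamma=1+O(h^2)$.
\end{theorem}

\begin{proof}
{\bf Consistency.} The eigenfields of \eqref{eq:pulled} with $\lambda>0$ satisfy $\nabla\cdot(\hat\varepsilon\hat E)=0$, and they are smooth by elliptic regularity. The scheme consists of nested central differences, so their samples satisfy \eqref{eq:gep} with residual $O(h^2)$. Samples of $\hat\varepsilon$-orthonormal fields are asymptotically $B$-orthonormal. By the spectral theorem, a positive eigenvalue of multiplicity $m$ has at least $m$ discrete eigenvalues within $O(h^2)$. In particular, $\limsup\lambda_{j,h}\le\lambda_j$.

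{\bf Compactness.} Identify grid fields with their expansions in the plane waves of section \ref{section2}. This embeds them isometrically in $L^2$, and we extend grid operators by zero. Then $B\to\hat\varepsilon$ and $M^{-1}\to\mu^{-1}$ strongly, since they are uniformly bounded and converge on each plane wave.

Let $\be_h$ be $B$-normalized eigenvectors with positive eigenvalues $\lambda_h\to\lambda$. Then $\mathcal G^\ast B\be_h=0$, and $C\be_h$ is bounded. Write $\be_h={\bf w}_h+\mathcal G\phi_h$ with $\mathcal G^\ast{\bf w}_h=0$. By \eqref{eq:symbol}, ${\bf w}_h$ and $\phi_h$ are bounded in $H^1$. Along a subsequence, ${\bf w}_h\to{\bf w}$ in $L^2$ and $\be_h\rightharpoonup\hat E={\bf w}+\nabla\phi$. Moreover,
\[
B\be_h\rightharpoonup\hat\varepsilon\hat E,\qquad M^{-1}C\be_h\rightharpoonup\mu^{-1}\nabla\times\hat E .
\]
Testing against plane waves shows that $\hat E$ solves \eqref{eq:pulled} and that $\nabla\cdot(\hat\varepsilon\hat E)=0$. For two such sequences,
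\[
(B\be_h,\be_h')=(B\be_h,{\bf w}_h')\to(\hat\varepsilon\hat E,{\bf w}')=(\hat\varepsilon\hat E,\hat E').
\]
So orthonormality passes to the limit. Also $\lambda>0$. Otherwise $\hat E$ would be curl free, hence a gradient by the assumption on $\bk$, and the divergence condition would make it zero.

Apply this to the first $j$ positive eigenvalues. We get $\liminf\lambda_{j,h}\ge\lambda_j$, so $\lambda_{j,h}\to\lambda_j$ for every $j$. The eigenvalues found in the first step therefore have the correct indices for small $h$, and the rate follows.

{\bf Long waves.} Let $\varepsilon=1$ and $\bk=0$. For $c\in\R^3$, let $\be$ be the discrete gradient of $c\cdot\Phi$. It is admissible in \eqref{eq:eff} for $y=F^\top c$. Since $\nabla\cdot((\adj J)c)=0$, consistency gives $\mathcal G^\ast B\be=O(h^2)$. The minimizer is $\be-\mathcal G\phi$, where $\phi$ has mean zero and $\mathcal G^\ast B\mathcal G\phi=\mathcal G^\ast B\be$. By \eqref{eq:symbol}, $\|\mathcal G\phi\|=O(h^2)$. Now \eqref{eq:means} gives $\varepsilon_{\rm e}=\mu_F+O(h^2)$. The same argument on the dual grid gives $\mu_{\rm e}=\mu_F+O(h^2)$. Thus $\tilde\varepsilon$ and $\tilde\mu$ are $I+O(h^2)$, and Theorem \ref{thm:speeds} gives the last assertion.
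\end{proof}

\section{Examples}\label{section6}

\subsection{The angle correction is of first order}

In \cite{source}, $A=(a_{ij})$ and $\hat A=(\hat a_{ij})$ are upper triangular, $\hat a_{11}=a_{11}=n_1\delta_1$, and $\hat a_{12}\in\delta_1\Z$. Hence $Fe_1=e_1$, and $Fe_2$ is parallel to $(x,a_{22},0)$ with $x=a_{12}-\hat a_{12}$. Therefore
\[
\sigma\ge\frac{|x|}{\sqrt{x^2+a_{22}^2}},\qquad |x|\ge\delta_1\,\mbox{dist}\Big(n_1\frac{a_{12}}{a_{11}},\Z\Big).
\]
If $a_{12}/a_{11}$ is irrational, the distance is at least $\frac14$ for a set of $n_1$ of density $\frac12$, by equidistribution. For these grids, Theorem \ref{thm:lower} gives an error of order at least $\delta_1$ in the vacuum speed of light. No choice of a diagonal $B$, independent of $\bk$, removes it while $M=I$.

For orientation, take $n_1=120$ as in \cite{source}, $a_{22}=a_{11}$, and a mismatch of half a mesh width. Then $\sigma\ge1/241$, and removing the error requires a contrast of about $1.20$ or more.

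\subsection{One sheared angle}

When only one angle is sheared, as for the primitive monoclinic lattice, a laminate at $45$ degrees to the axes is optimal. Laminates are the standard extremals for the mean bounds \cite{milton}. No smallness assumption is needed here.

\begin{theorem}[Sharp constant]\label{thm:sharp}
If $G_{13}=G_{23}=0$ and $0<\sigma<1$, then the infimum of $\kappa(\Phi)$ over all orthogonal nets from $\hat A$ to $A$ is $\kappa_*(\sigma)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lower}, it suffices to construct nets. Put $f_i=\delta_iFe_i$, so that $f_3\perp f_1,f_2$. Reversing $u_2$ if necessary, assume that $f_1\cdot f_2>0$. Identify the plane of $f_1,f_2$ with $\mathbb C$ so that $f_1/f_2$ has argument $\arccos\sigma$.

Let $y=\sqrt{(1-\sigma)/(1+\sigma)}$, and fix $\psi\in(0,\pi/2)$ with $\cos\psi<y$. For positive integers $n_1',n_2'$ put $g_i=f_i/n_i'$ and $\zeta=(g_1-g_2)/(g_1+g_2)$. As $|g_1|/|g_2|\to1$, we have $\zeta\to\imath y$. So we can choose the integers with $|\zeta|<1$ and $\operatorname{Im}\zeta>\cos\psi$.

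Consider smooth $1$-periodic functions $\theta$ that satisfy $|\theta-\pi/4|\le\psi/2$ and equal $\pi/4$ near $0$. Their means $\av{e^{2\imath\theta}}$ form a convex set, as one sees by concatenating two such functions. Its closure is the circular segment $|z|\le1$, $\operatorname{Im}z\ge\cos\psi$. A convex set contains the interior of its closure, so some $\theta$ has $\av{e^{2\imath\theta}}=\zeta$. Put
\[
Y(s_1,s_2)=s_2+\int_0^{s_1-s_2}\cos\theta(s)\,e^{\imath\theta(s)}\,ds .
\]
The derivatives $\partial_1Y=\cos\theta\,e^{\imath\theta}$ and $\partial_2Y=-\imath\sin\theta\,e^{\imath\theta}$ are orthogonal and nonzero. The periods of $Y$ are $(1\pm\zeta)/2$, so those of $(g_1+g_2)Y$ are $g_1$ and $g_2$. Hence
\[
\Phi(u)=(g_1+g_2)\,Y\Big(\frac{n_1'u_1}{\delta_1},\frac{n_2'u_2}{\delta_2}\Big)+\frac{u_3}{\delta_3}f_3
\]
is an orthogonal net from $\hat A$ to $A$. Up to constant factors, $\mu_1,\mu_2,\mu_3$ are $\tan\theta$, $\cot\theta$, and $\sin2\theta$. Thus
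\[
\kappa(\Phi)\le\max\Big\{\frac{1+\sin\psi}{1-\sin\psi},\frac1{\cos\psi}\Big\}=\frac{1+\sin\psi}{1-\sin\psi}.
\]
As $\cos\psi\uparrow y$, we have $\sin^2\psi\to2\sigma/(1+\sigma)$, and this bound tends to $\kappa_*(\sigma)$.
\end{proof}

By Theorem \ref{thm:conv}, the vacuum schemes of these nets have $\gamma\to1$ under refinement. They therefore approach equality in \eqref{eq:tradeoff} as well.

\section{Concluding Remarks}\label{section7}

The results can be summarized as follows.
\begin{enumerate}
\item Every flat torus has smooth orthogonal coordinates with closed coordinate lines. In dimension three they are built from three strips and three slabs, each given by \eqref{eq:layer}.
\item For isotropic crystals on all 14 Bravais lattices, a sufficiently small angle correction can be undone exactly. The curl of \cite{source}, its SVD, and the diagonal form of the material matrices are kept.
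\item The price is a variable permeability. For small shear its least contrast is $1+\Theta(\sqrt\sigma)$, and for one sheared angle the infimum is exactly $\kappa_*(\sigma)$.
\end{enumerate}

The following questions remain.
\begin{enumerate}
\item We have not computed $\sigma_3$ or $c_3$, and we report no numerical experiments. The second order rate is proved only for smooth $\varepsilon$. For discontinuous $\varepsilon$ the change of coordinates is still exact, but sampling the interfaces introduces its own error.
\item We do not know whether Theorem \ref{thm:main} holds for every shear when $d\ge3$. If it does, every Bravais lattice reduces to the simple cubic one, with no shifted boundary conditions.
\item The construction uses compactly supported functions. We do not know whether a generic triclinic lattice admits a real analytic periodic orthogonal net.
\end{enumerate}

\end{document}
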